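# Continuous Time Frank-Wolfe Does Zig-Zag, But Only by a Square Root

Claude

*Autonomous unpublished manuscript*

## Abstract

The zig-zagging of the Frank-Wolfe method has been attributed to discretization, on numerical evidence that the underlying flow is free of it. We ask how much the flow itself can turn. For strongly convex objectives with Lipschitz Hessian, we bound the sum of its squared turning angles independently of the dimension, so that $N$ turns have total angle $O(\sqrt N)$ at any fixed accuracy. The bound is attained with $N$ exponential in the size of the problem: when projecting onto a polytope with $2k+2$ vertices, the flow can turn $2^k-1$ times, through a total angle of order $2^{k/2}$, while still far from the solution. With only a Lipschitz gradient, it can make infinitely many turns of at least a right angle on a triangle. These turns limit every discretization. The best worst-case error of a $K$-piece approximation to the projection flow is $\Theta(K^{-3/2})$. Under the Strong Exponential Time Hypothesis, no algorithm follows the flow with order above $3/2$ and polynomial constants.

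## 1 Introduction

The Frank-Wolfe method minimizes a convex function $f$ over a compact convex set $\mathcal D\subset\mathbb R^n$ by moving repeatedly toward a point of

$$F(x)=\operatorname*{argmin}_{s\in\mathcal D}\ \nabla f(x)^Ts .$$

It is the Euler discretization of the flow

$$\dot x(t)=\gamma(t)\,(s(t)-x(t)),\qquad s(t)\in F(x(t)),\tag{FWFlow}$$

studied by Jaćimović and Geary (1999).

**The zig-zagging phenomenon.** The discrete method tends to alternate between vertices (Wolfe, 1970). Chen, Lee and Sun (2021) observed that this disappears as the step shrinks, and proposed Runge-Kutta methods to imitate the flow; see also Chen and Sun (2023). Their evidence is numerical. Their zig-zag energy averages the lengths of projected steps, so it vanishes with the step size whatever the shape of the limit curve. To our knowledge, no bound on the turning of the flow has been proved in either direction.

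**Continuous-time optimization.** Gradient curves of convex functions have finite length (Manselli and Pucci, 1991), but can spiral forever (Daniilidis et al., 2010). Discrete Frank-Wolfe iterates can fail to converge on specially built convex functions (Bolte et al., 2022). Our upper bounds adapt the theory of Brézis (1973). The exponent $3/2$ is known as a Besov regularity exponent for convex gradient flows (Savaré, 1996). The flows of linear and quadratic programs can also be integrated exactly, one piece at a time (Langlois et al., 2026).

**Exponentially long paths.** Following Klee and Minty (1972), exponentially many pieces have been found in regularization paths (Gärtner et al., 2009; Mairal and Yu, 2012) and in Wolfe's algorithm (De Loera et al., 2020). Central paths can have exponential total curvature (Allamigeon et al., 2018). Trajectories of algorithms and of differential equations can encode hard problems (Disser and Skutella, 2015; Chatziafratis et al., 2018; Kawamura, 2010). We borrow the folding map behind such examples (see also Telgarsky, 2016). The new step is to make the flow follow the folds exactly, at the largest amplitude that convexity permits.

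**Zig-zagging of the flow.** We prove three results about (FWFlow).

- (Positive result.) Every turn pays for itself in progress, and $N$ turns have total angle $O(\sqrt N)$ at fixed accuracy (Proposition 3.1).
- (Negative result.) This is sharp, already for Euclidean projection onto a polytope with $O(\log N)$ vertices (Proposition 3.2).
- (Smoothness.) The positive result needs control of the Hessian's variation. Without it, the flow zig-zags infinitely often on the toy triangle of Chen, Lee and Sun (Proposition 3.3).

**Following the flow.** Two further results concern discretization.

- (Sharp exponent.) Drawing the projection flow to accuracy $\epsilon$ takes $\Theta(\epsilon^{-2/3})$ pieces in the worst case. Any such drawing may be forced to turn through an angle $\Omega(\epsilon^{-1/3})$ (Propositions 4.1 and 4.2).
- (Order barrier.) Under the Strong Exponential Time Hypothesis, computing even one point of the flow takes time $\epsilon^{-2/3+o(1)}$ (Proposition 4.3).

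## 2 The Frank-Wolfe flow

Changing $\gamma$ only reparametrizes time, so we fix $\gamma(t)=1/(1+t)$. A solution is an absolutely continuous curve with $x(0)\in\mathcal D$ that satisfies (FWFlow) almost everywhere. Solutions exist because $F$ is upper semicontinuous with compact convex values (Aubin and Cellina, 1984), and they stay in $\mathcal D$. The definition of $F$ gives

$$(\nabla f(x)-\nabla f(y))^T(s-s')\le0\qquad\text{for } s\in F(x),\ s'\in F(y).\tag{1}$$

We write $x^*$ for the minimizer and $\mathrm{gap}(x)=\max_{s\in\mathcal D}\nabla f(x)^T(x-s)$.

**Measuring a turn.** Suppose $H=\nabla^2f$ is positive definite. Let $v(x)$ be the element of $F(x)-x$ of least $H(x)$-norm, and let $\nu(x)$ be that norm. We will see that the flow leaves $x$ in the direction $v(x)$.

The *turning angle* $\theta(t)$ is the largest angle, in the inner product $H(x(t))$, between $v(x(t))$ and a limit point of $v(x(r))$ as $r\uparrow t$. A *turn* is a time with $\theta(t)>0$. On a polygon, $\theta$ is the exterior angle at a corner. These angles are affine invariant. They are within a factor $\sqrt\kappa$ of Euclidean angles, where $\kappa$ is the condition number.

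**The projection problem.** An affine change of variables turns any strongly convex quadratic into $f(x)=\frac12\|x\|^2$. With $z=(1+t)x$, the flow is then

$$\dot z=s\in F(z)=-\partial\phi(z),\qquad \phi(z)=\max_{s\in\mathcal D}\,(-s^Tz).\tag{2}$$

We use the following facts (Brézis, 1973, Theorems 3.1 and 3.2). The solution is unique. Its right derivative $s(t)$ is the least-norm point of $F(z(t))$ and is right continuous. The norm $\|s(t)\|$ is nonincreasing, and $\frac{d}{dt}\phi(z)=-\|s\|^2$ almost everywhere.

For $t<t'$, the subgradient inequality for $\phi$ at $z(t)$ reads $\int_t^{t'}\|s(r)\|^2dr\le\int_t^{t'}s(t)^Ts(r)\,dr$. Expanding a square, we get

$$\int_t^{t'}\|s(r)-s(t)\|^2dr\le\int_t^{t'}\big(\|s(t)\|^2-\|s(r)\|^2\big)\,dr.\tag{3}$$

So $s$ is constant as long as $\|s\|$ is. On a polytope, $s(t)$ is the least-norm point of a face. The trajectory is therefore a polygon with fewer turns than $\mathcal D$ has faces.

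## 3 Zig-zagging in continuous time

### 3.1 Squared turning angles are summable

**Proposition 3.1.** *Let $\mathcal D$ be compact and convex. Suppose $f$ is $C^2$ near $\mathcal D$, and that on $\mathcal D$ its Hessian is $M$-Lipschitz and satisfies $0\prec\mu I\preceq H\preceq LI$. Put $\kappa=L/\mu$. Then (FWFlow) has a unique solution, with right derivative $\gamma(t)v(x(t))$ at every $t$. If $x(t)\ne x^*$, then*

$$\sum_{0<r\le t}\theta(r)^2\ \le\ 2\log\frac{\kappa^{3/2}\operatorname{diam}\mathcal D}{(1+t)\,\|x(t)-x^*\|}+\frac{M\sqrt{\mathrm{gap}(x(0))}}{\mu^{3/2}}.\tag{4}$$

The proof is in Appendix A. The reason is that a turn through $\theta$ multiplies the speed by at most $\cos\theta$, while the speed controls the distance to $x^*$.

By Cauchy-Schwarz, any $N$ turns made while the error is at least $\epsilon$ have total angle $O(\sqrt{N\log(1/\epsilon)})$. Only $O(\log(1/\epsilon))$ of them can exceed a fixed angle. In this sense the observation of Chen, Lee and Sun is correct: persistent sharp zig-zagging without progress is impossible.

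### 3.2 The flow can turn exponentially often

Throughout the paper, $\eta=10^{-6}$.

**Proposition 3.2.** *For every even $k\ge2$ there is a polytope $\mathcal D_k\subset\mathbb R^{k+2}$, the convex hull of $2k+2$ rational points of norm at most $3$, with the following property. Let $f(x)=\frac12\|x\|^2$, and start at a specified one of these points. On $[0,1/3]$ the flow is a polygon with exactly $N=2^k-1$ turns, each of angle at least $\eta2^{-k/2}$. Moreover, $\|x(1/3)-x^*\|\ge1/20$.*

The proof is in Appendices B and C. Together with (4), it shows that the total angle of this polygon lies between $\frac\eta2\sqrt N$ and $4\sqrt N$. Since a polytope with $m$ vertices has at most $2^m$ faces, the worst total angle of the projection flow over such polytopes is $2^{\Theta(m)}$.

**Sparse optimization.** The example is also an $\ell_1$-constrained least squares problem. Let $A$ have the $2k+2$ points as columns, and minimize $\frac12\|A\lambda\|^2+\frac12(\mathbf 1^T\lambda-11)^2$ over $\|\lambda\|_1\le1$. All partial derivatives are negative on the ball, so every target lies in the probability simplex. From the corresponding starting vertex, the fitted vector $A\lambda(t)$ traces the same polygon.

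### 3.3 Without a Lipschitz Hessian, the flow zig-zags on a triangle

**Proposition 3.3.** *Let $\mathcal D=\mathbf{co}\{(-1,0),(1,0),(0,1)\}$ and $x(0)=(0,1)$. There is a strongly convex $f$ with Lipschitz gradient for which every solution, on $(0,1]$, heads alternately straight toward $(-1,0)$ and straight toward $(1,0)$. It switches infinitely often, each time through a Euclidean angle of at least $\pi/2$.*

*Proof.* Put $y=(x_1,\,100(1-x_2))$, $r=\|y\|$ and $\chi(r)=r\sin\log r$. Define

$$f(x)=\tfrac12r^2-\tfrac1{10}\,y_1\chi(r)+20000\,x_2 .$$

Since $|\chi'|\le\sqrt2$ and $|r\chi''|\le\sqrt2$, the function $y_1\chi(r)$ is $C^1$, and its Hessian in $y$ has norm at most $3\sqrt2<5$ off the origin. So the Hessian of $f$ in $y$ lies between $\frac12I$ and $\frac32I$, which gives strong convexity and a Lipschitz gradient.

On $\mathcal D$ we have $r\le101$, so $\partial_2f\ge20000-150r>0$. The top vertex is thus never a target, and $x_2(t)=1/(1+t)$. The target is $(1,0)$ when $\partial_1f<0$ and $(-1,0)$ when $\partial_1f>0$.

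On $\mathcal D$ we also have $|y_1|\le r/100$, and hence

$$\big|\partial_1f+\tfrac r{10}\sin\log r\big|=\big|y_1-y_1^2\chi'(r)/(10r)\big|\le0.011\,r.$$

Along the flow, $r>0$ for $t>0$ and $r\to0$ as $t\downarrow0$. So $\partial_1f(x(t))$ changes sign infinitely often.

It remains to exclude sliding along $\{\partial_1f=0\}$. At a zero, $|\sin\log r|\le0.11$, so $|\chi'|\ge0.88$ and

$$|\partial_{12}f|=10\,\frac{y_2}{r}\,\Big|\chi'-2\frac{y_1^2}{r^2}\sin\log r\Big|\ge8.7 .$$

For $t\le1$ we have $\dot x_2\le-\gamma/2$ and $|\partial_{11}f\,\dot x_1|\le3\gamma$. Thus $\partial_1f(x(t))$ is strictly monotone near each zero in $(0,1]$, and these zeros are isolated sign changes. Finally, $\mathcal D$ lies in the unit disc, so the bottom edge subtends an angle of at least $\pi/2$ at every corner of the trajectory. ∎

Replacing $1-x_2$ by $1+\delta-x_2$, with $0<\delta\le1/10$, makes $f$ analytic near $\mathcal D$ and keeps the same $\mu$ and $L$. The same proof then gives $\Omega(\log(1/\delta))$ such turns. So the dependence on $M$ in (4) cannot be removed.

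## 4 Following the flow

In this section $f(x)=\frac12\|x\|^2$.

### 4.1 Drawing the flow has order exactly 3/2

The upper bound is an elementary form of the regularity found by Savaré (1996).

**Proposition 4.1.** *Let $\mathcal D$ lie in the ball of radius $R$ about the origin. For every $K\ge1$, some linear interpolant of $x(t)$ on $[0,1]$ with at most $2K$ pieces has error at most $3RK^{-3/2}$.*

*Proof.* Take as nodes the times $i/K$, together with the first times at which $\|s\|^2\le iR^2/K$ for $1\le i<K$. On each resulting interval $[t_j,t_{j+1})$, the quantity $\|s\|^2$ drops by at most $R^2/K$. By (3) and Cauchy-Schwarz,

$$\|z(t)-z(t_j)-(t-t_j)s(t_j)\|\le RK^{-3/2}.$$

The function $(z(t_j)+(t-t_j)s(t_j))/(1+t)$ has second derivative of norm at most $4R$, so it is within $R/(2K^2)$ of an affine function. Hence $x$ is within $\frac32RK^{-3/2}$ of that affine function on the interval, and so is its interpolant. ∎

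Higher degree does not improve the exponent. Recall that the total curvature of a curve is the supremum of the total angles of its inscribed polygons (Milnor, 1950).

**Proposition 4.2.** *Let $\hat x(t)$ stay within $\epsilon=\eta\,8^{-k/2}/10$ of the flow of Proposition 3.2 on $[0,1/3]$.*

1. *If $\hat x$ consists of $K$ polynomial pieces of degree at most $d$, then $K(d+1)>2^k=\Omega(\epsilon^{-2/3})$.*
2. *If $\hat x$ is continuous, its total curvature is at least $\eta(2^k-1)2^{-k/2}=\Omega(\epsilon^{-1/3})$.*

The proof is in Appendix C. By the second statement, a discretization that is accurate enough is forced to zig-zag.

### 4.2 No algorithm is better than order 3/2

An algorithm might compute one point of the flow without drawing the rest. Its input is a list of rational points of norm at most $3$ whose convex hull is $\mathcal D$, a starting point among them, and a tolerance $\epsilon$. We say it has *order $p$* if it returns $x(1/3)$ to within $\epsilon$ in time $\mathrm{poly}(\text{input length})\cdot\epsilon^{-1/p}$. It may be implicit or adaptive, and it may locate switching times or read the polytope directly.

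The Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi, 2001) implies that, for every $\alpha<1$, satisfiability of CNF formulas with $k$ variables and $m$ clauses cannot be decided in time $2^{\alpha k}\mathrm{poly}(k,m)$.

**Proposition 4.3.** *Under SETH, no algorithm has order $p>3/2$. Under the randomized form of SETH, the same holds for bounded-error randomized algorithms.*

The proof is in Appendix D. In particular, no refinement of the midpoint or classical Runge-Kutta method can recover its nominal order, $2$ or $4$, with constants polynomial in the problem size.

## 5 Discussion

The flow does zig-zag, and its turning is governed by a square-sum law. That law permits $N$ turns of angle $N^{-1/2}$, spaced $1/N$ apart, which have amplitude $N^{-3/2}$. A polytope with logarithmically many vertices realizes this pattern, and the amplitude gives the order barrier. These are worst-case statements, consistent with the smooth trajectories seen in experiments.

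The exponents for turning and for drawing the flow are sharp. We have not determined the best order for computing a single point. Implicit Euler applied to (2) solves one convex quadratic program per step and has order $1$ (Rulla, 1996; Nochetto et al., 2000). Under SETH, the answer therefore lies in $[1,3/2]$.

## A Positive turning result

This section proves Proposition 3.1. We use the time $\tau=\log(1+t)$, in which the flow is $x'=s-x$. Let $S(\tau)$ be the Euclidean length of the trajectory up to time $\tau$.

**The right derivative.** Fix a time, shift it to $0$, and put $x_0=x(0)$, $H_0=H(x_0)$ and $d=x(\tau)-x_0=O(\tau)$. Apply (1) with $s=x+x'$ and $s'=x_0+v(x_0)$. Since $\nabla f(x)-\nabla f(x_0)=H_0d+O(\tau^2)$, we obtain

$$\frac{d}{d\tau}\,\tfrac12\|d\|_{H_0}^2\le\|d\|_{H_0}\,\nu(x_0)+O(\tau^2).$$

Integrating shows that $\lambda=\limsup_{\tau\downarrow0}\|d\|_{H_0}/\tau$ satisfies $\lambda^2\le\lambda\nu(x_0)$, so $\lambda\le\nu(x_0)$. The quotient $d/\tau$ is an average of $s-x$. Its limit points therefore lie in the convex set $F(x_0)-x_0$, by upper semicontinuity. They have norm at most $\nu(x_0)$, so they all equal $v(x_0)$.

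**A monotone quantity.** For two solutions $x$ and $y$, set

$$B=f(y)-f(x)-\nabla f(x)^T(y-x),\qquad g=\nabla f(y)-\nabla f(x).$$

Using (1) and $B\ge\frac\mu2\|y-x\|^2$, we have almost everywhere

$$B'=g^T(y'-x')+(x')^T\big(g-H(x)(y-x)\big)\le-g^T(y-x)+\frac M\mu\|x'\|\,B .$$

Since $g^T(y-x)\ge0$, Grönwall's inequality gives uniqueness.

Now take $y=x(\cdot+h)$. Then $\|y-x\|=O(h)$, and Taylor's formula gives $g^T(y-x)\ge(2-Ch)B$ for a constant $C$. So $B\exp((2-Ch)\tau-MS/\mu)$ is nonincreasing. As $h\downarrow0$, the quotient $2B/h^2$ tends to $\nu(x(\tau))^2$ at every $\tau$. Hence

$$E(\tau)=\nu(x(\tau))^2\exp\big(2\tau-MS(\tau)/\mu\big)$$

is nonincreasing.

**Speed and length.** Clearly $\nu(x(0))\le\sqrt L\operatorname{diam}\mathcal D$. Applying (1) with $y=s'=x^*$ gives $\mu\|x-x^*\|^2\le L\|x-x^*\|\,\|v(x)\|$. Thus

$$\nu(x)\ge\sqrt\mu\,\|x-x^*\|/\kappa .$$

The function $\mathrm{gap}(x(r))$ is Lipschitz. It dominates $\nabla f(x(r))^T(x(r)-s(\tau))$, with equality at $r=\tau$. So $\mathrm{gap}'=-\mathrm{gap}-\nu^2$ almost everywhere, an identity familiar from best response dynamics (Hofbauer and Sandholm, 2009). It follows that $\int_0^\infty e^\tau\nu^2\,d\tau\le\mathrm{gap}(x(0))$. By Cauchy-Schwarz,

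$$S(\tau)\le\sqrt{\mathrm{gap}(x(0))/\mu}.$$

**The turns.** Suppose $x(\tau)\ne x^*$, so that $E>0$ on $[0,\tau]$. Fix $r\in(0,\tau]$, and let $\bar v$ be a limit point of $v$ as the time increases to $r$. Then $\bar v\in F(x(r))-x(r)$, and its $H$-norm is $\nu(x(r))\sqrt{E(r-)/E(r)}$. Since $v(x(r))$ has least norm in this convex set, $\bar v^THv(x(r))\ge\nu(x(r))^2$. Therefore

$$\cos\theta(r)\ge\sqrt{E(r)/E(r-)}>0 .$$

As $\cos\theta\le e^{-\theta^2/2}$ on $[0,\pi/2]$, we get $\theta(r)^2\le\log(E(r-)/E(r))$. Summing over $r$,

$$\sum_{0<r\le\tau}\theta(r)^2\le\log\frac{E(0)}{E(\tau)}=2\log\frac{\nu(x(0))}{e^\tau\nu(x(\tau))}+\frac{MS(\tau)}\mu .$$

The bounds on speed and length give (4). ∎

## B A polytope that holds the flow on a surface

A *network* consists of finite nonempty sets $\mathcal L_3,\dots,\mathcal L_n$, where $\mathcal L_i$ contains linear forms in $i-1$ variables. It defines a piecewise linear map $Y:\mathbb R^2\to\mathbb R^n$ by

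$$Y_1(\xi)=\xi_1,\qquad Y_2(\xi)=\xi_2,\qquad Y_i=\max_{\ell\in\mathcal L_i}\ell(Y_1,\dots,Y_{i-1}).$$

Let $W_{ij}$ be the largest absolute coefficient of variable $j$ in $\mathcal L_i$. For $i\ge3$, let $V_i$ be a Lipschitz constant of $Y_i$ and choose a *scale* $\sigma_i>0$. Put $V_1=V_2=0$, $\sigma_1=\sigma_2=1$ and $P=(\sigma_iY_i)_{i\le n}$. Define the *loads*, from $j=n$ downward, by

$$G_j=2\sigma_j^2V_j+2\sum_{i>j}W_{ij}G_i,\tag{5}$$

where the sum runs over $i\ge3$. For $\ell\in\mathcal L_i$, define the vector $a_\ell$ by

$$a_\ell^Tz=z_i-\sigma_i\,\ell(z_1/\sigma_1,\dots,z_{i-1}/\sigma_{i-1}).$$

Finally, set

$$x(0)=P(1,0),\qquad q=e_2-\sum_{i\ge3}\frac{G_i}{\sigma_i}e_i,\qquad \mathcal D=\mathbf{co}\Big\{x(0),\ q,\ q+\frac{a_\ell}{\|a_\ell\|_1}\ \text{ for all }\ell\Big\}.$$

**Lemma B.1.** *Suppose $\sum_{j=1}^nG_j/\sigma_j\le1/100$. Then $\mathcal D$ lies in the ball of radius $3$, and $\|x(0)-e_1\|_1$ and $\|q-e_2\|_1$ are at most $1/100$. On $[0,1/3]$, the solution of (2) satisfies*

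$$z=P(z_1,z_2),\qquad \|s-e_2\|_1\le\tfrac1{100},\qquad q\in F(z),\qquad \frac d{dt}\frac{z_2}{z_1}\ge0.9 .$$

*The target $s$ is constant while $(z_1,z_2)$ crosses a sector on which $Y$ is linear.*

*Proof.* Put $b_j=G_j/\sigma_j$ and $w_{ij}=\sigma_iW_{ij}/\sigma_j$. Then (5) becomes

$$b_j=2\sigma_jV_j+2\sum_{i>j}w_{ij}b_i .$$

The claims about $x(0)$, $q$ and the radius follow from $\sigma_jV_j\le b_j$ and $\sum_jb_j\le1/100$.

Cut the half-plane $\xi_1>0$ into the finitely many maximal sectors on which $Y$ is linear. On one such sector, a single form $\ell_i\in\mathcal L_i$ attains the $i$th maximum throughout. So $P$ maps the sector into the two-dimensional plane

$$\Pi=\{z:\ a_{\ell_i}^Tz=0\text{ for all }i\ge3\}.$$

Let $s=q+\sum_i\lambda_ia_{\ell_i}$ be the orthogonal projection of $q$ onto $\Pi$. Since $\|s\|\le2$ and $s\in\Pi$, we have $|s_j|\le2\sigma_jV_j\le b_j$ for $j\ge3$. The $j$th coordinate of the formula for $s$ gives

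$$|\lambda_j-b_j|\le2\sigma_jV_j+\sum_{i>j}w_{ij}|\lambda_i| .$$

By downward induction, $0\le\lambda_j\le2b_j$. For $j=1,2$, it follows that $|s_j-q_j|\le2\sum_iw_{ij}b_i=b_j$. Hence $\|s-e_2\|_1\le1/100$. Also,

$$\sum_i\lambda_i\|a_{\ell_i}\|_1\le\sum_{i\ge3}2b_i\Big(1+\sum_{j<i}w_{ij}\Big)\le3\sum_jb_j<1 .$$

So $s$ is a convex combination of $q$ and the points $q+a_{\ell_i}/\|a_{\ell_i}\|_1$.

Now build a curve $z$ that starts at $P(1,0)$ and moves through each sector with that sector's velocity $s$. For $t\le1/3$, it satisfies $|z_1-1|\le t/100$ and $|z_2-t|\le t/100$. Hence

$$\frac d{dt}\frac{z_2}{z_1}=\frac{s_2z_1-s_1z_2}{z_1^2}\ge0.9 .$$

The sectors are thus crossed in order, so the curve is well defined and stays on the graph of $P$.

On that graph, $a_\ell^Tz\ge0$ for all $\ell$, with equality for the active forms $\ell_i$. Moreover, $(x(0)-q)^Tz\ge z_1-z_2-0.03>0$. So $q$ and the points $q+a_{\ell_i}/\|a_{\ell_i}\|_1$ all lie in $F(z)$, and hence so does $s$. The curve solves (2), and by uniqueness it is the flow. ∎

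In the applications we index $G$, $V$ and $\sigma$ by the names of the coordinates. We write $\rho=4\xi_2/\xi_1$. Along the flow, $\rho$ starts at $0$ and increases at rate at least $3.6$, so it reaches $1$ before time $0.28$.

## C Negative turning result

This section proves Propositions 3.2 and 4.2.

**The network.** Write $u_0=4\xi_2$, and take as coordinates $\xi_1$, $\xi_2$ and

$$u_i=|2u_{i-1}-\xi_1|,\qquad i=1,\dots,k.$$

Each $u_i$ is a maximum of two forms, so $\mathcal D$ is the convex hull of $2k+2$ points in dimension $n=k+2$. By induction, $u_i$ is $(5\cdot2^i-1)$-Lipschitz, and we take $V(u_i)=5\cdot2^i$. Choose the scales

$$\sigma(u_i)=\eta3^{-i}\quad(i<k),\qquad \sigma(u_k)=\sigma:=\eta8^{-k/2}.$$

By (5), $4^kG(u_k)=10\eta^2$, and for $i<k$,

$$4^iG(u_i)=10\eta^2(8/9)^i+4^{i+1}G(u_{i+1}).$$

Hence $G(u_i)\le90\eta^24^{-i}$, and $G(u_i)/\sigma(u_i)\le90\eta(3/4)^i$ for all $i\le k$. Also $G(\xi_1)=2\sum_iG(u_i)\le60\eta^2$ and $G(\xi_2)=16G(u_1)\le360\eta^2$. The sum in Lemma B.1 is at most $270\eta+420\eta^2$, so the lemma applies.

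**The oscillation.** For $\xi_1>0$ we have $u_i=\xi_1\Lambda^i(\rho)$, where $\Lambda^i$ is the $i$th iterate of $\Lambda(y)=|2y-1|$. The network is linear except at $\rho=j2^{-k}$ with $0<j<2^k$. For $0\le j\le2^k$, the value $\Lambda^k(j2^{-k})$ is $1$ if $j$ is even and $0$ if $j$ is odd.

Let $t_j$ be the time at which $\rho=j2^{-k}$. Then $t_{j+1}-t_j\le2^{-k}/3.6$. Since $x_1\ge0.7$ on $[0,1/3]$,

$$x_n(t_j)\ge0.7\sigma\quad(j\text{ even}),\qquad x_n(t_j)=0\quad(j\text{ odd}).\tag{6}$$

*Proof of Proposition 4.2.* Here $\epsilon=\sigma/10$. By (6), $\hat x_n-0.35\sigma$ alternates in sign at the $2^k+1$ times $t_j$. A polynomial piece of degree at most $d$ can contain at most $d+1$ of these times. This proves the first statement.

For the second, consider the chords $\hat x(t_{j+1})-\hat x(t_j)$. Lemma B.1 gives $\|\dot x\|\le3$, so each chord has length at most $3\cdot2^{-k}/3.6+\sigma/5\le2^{-k}$. Their last coordinates alternate in sign and have absolute value at least $\sigma/2$. The unit directions of consecutive chords are therefore at distance at least $\sigma2^k=\eta2^{-k/2}$, and the angle between them is at least this large. There are $2^k-1$ such angles. ∎

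*Proof of Proposition 3.2.* A constant target makes $x$ move along a straight line. By Lemma B.1, the flow is thus a polygon whose only possible turns in $(0,1/3]$ are $t_1,\dots,t_{2^k-1}$. The chord estimate with $\hat x=x$ shows that each has angle at least $\eta2^{-k/2}$.

Finally, $x(1/3)$ is within $0.01$ of $\frac34e_1+\frac14e_2$, so $\|x(1/3)\|\ge0.78$. On the other hand, $\|x^*\|\le\|(x(0)+q)/2\|\le0.72$. ∎

## D Negative order result

This section proves Proposition 4.3. Take a CNF formula with $m\ge1$ nonempty clauses and $k$ variables. Adding an unused variable if necessary, assume that $k$ is even.

**The network.** Keep the coordinates $\xi_1,\xi_2,u_1,\dots,u_{k-1}$ of Appendix C, with the same scales. Represent variable $i$ by the linear form

$$\beta_i=2^{k-i+1}(2u_{i-1}-\xi_1),$$

and its negation by $-\beta_i$. Add a coordinate $C_j$ for each clause, equal to the maximum of the forms of its literals. Add a last coordinate $U=\max_j(-C_j)$, with index $n$.

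If the formula is unsatisfiable, then $U\ge0$ everywhere. Indeed, the assignment that makes variable $i$ true exactly when $\beta_i>0$ violates some clause $j$, and then $C_j\le0$.

If the formula is satisfiable, then $U\le-\xi_1$ at some $\rho\in(0,1)$. To see this, set $y_k=1/2$ and $y_{i-1}=(1\pm y_i)/2$, choosing the sign by the value of variable $i$ in a satisfying assignment. By downward induction, $2^{i-k-1}\le y_i\le1-2^{i-k-1}$. At $\rho=y_0$ we have $u_i=\xi_1y_i$ and $\beta_i=\pm2^{k-i+1}y_i\xi_1$. So every true literal is at least $\xi_1$.

**The loads.** Each $C_j$ and $U$ is $10\cdot2^k$-Lipschitz. Give them all the scale $\sigma=\eta8^{-k/2}/m$. Then

$$G(U)=20\sigma^22^k,\qquad G(C_j)=60\sigma^22^k,\qquad \sum_jG(C_j)\le60\eta^24^{-k}.$$

The coefficient of $u_i$ in a clause has absolute value at most $2^{k-i+1}$. With the convention $G(u_k)=0$, (5) gives

$$4^iG(u_i)\le10\eta^2(8/9)^i+240\eta^22^{i-k}+4^{i+1}G(u_{i+1}),$$

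so $G(u_i)\le320\eta^24^{-i}$.

In the sum of Lemma B.1, the coordinates $u_i$ therefore contribute at most $960\eta$. The coordinates $C_j$ and $U$ contribute at most $80\eta$. The coefficients of $\xi_1$ and $\xi_2$ in a clause are at most $2^k$ and $8\cdot2^k$ in absolute value, so $G(\xi_1)+G(\xi_2)\le2600\eta^2$. The lemma applies. Let $\mathcal D$, $q$ and $z(t)$ be as given there.

**Recording the answer.** Embed $\mathcal D$ in $\mathbb R^{n+1}$ and add one vertex:

$$q'=q+e_n+e_{n+1},\qquad \mathcal D'=\mathbf{co}(\mathcal D\cup\{q'\}).$$

This polytope still lies in the ball of radius $3$. Let $\tilde z$ solve (2) on $\mathcal D'$ from the same starting point, and put $h=\tilde z_{n+1}$. Then $\dot h\in[0,1]$ is the weight of $q'$ in the target. Define the $6$-Lipschitz function

$$\Gamma(y)=\min_{s\in\mathcal D}\,(s-q')^Ty .$$

Since $q\in F(z)$ along the original flow, $\Gamma(z(t))=-z_n(t)=-\sigma U(z_1(t),z_2(t))$.

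If the formula is unsatisfiable, then $\Gamma(z(t))\le0$ throughout. So $z$ also solves (2) on $\mathcal D'$, and $h(1/3)=0$.

If the formula is satisfiable, then $\Gamma(z(t_*))\ge0.99\sigma$ at some time $t_*\le0.28$. We claim that $h(1/3)>\sigma/100$. Write $\dot{\tilde z}=(1-\dot h)s'+\dot hq'$, where $s'$ minimizes $s^T\tilde z$ over $\mathcal D$. By (1),

$$\frac d{dt}\,\tfrac12\|\tilde z-z\|^2\le\dot h\,(\tilde z-z)^T(q'-s')\le6\dot h\,\|\tilde z-z\|,$$

so $\|\tilde z-z\|\le6h$.

Suppose that $h(1/3)\le\sigma/100$. For $t\in[t_*,t_*+\sigma/50]$ we then have $\|\tilde z(t)-z(t_*)\|\le0.12\sigma$, and hence $\Gamma(\tilde z(t))\ge0.27\sigma>0$. On this whole interval $q'$ is the only possible target, so $\dot h=1$. This gives $h(1/3)\ge\sigma/50$, a contradiction.

**The running time.** The last coordinate of $\tilde x(1/3)=\frac34\tilde z(1/3)$ is $0$ for an unsatisfiable formula and exceeds $3\sigma/400$ for a satisfiable one. Computing it to within $\epsilon=\sigma/300$ decides the formula. The points defining $\mathcal D'$ are rational and can be written down in time polynomial in $k$ and $m$. An algorithm of order $p$ thus decides satisfiability in time

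$$\mathrm{poly}(k,m)\,\epsilon^{-1/p}=\mathrm{poly}(k,m)\,2^{3k/(2p)} .$$

For $p>3/2$, this contradicts SETH. ∎
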